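# No-Regret Coverage of Unknown Spatial Fields Without an Optimization Oracle or an Exploring Drone

Claude

*Autonomous unpublished manuscript*

***Abstract*— A team of $n$ robots must cover a planar convex domain whose density function can be measured, with noise, only where the robots stand. The no-regret guarantee of Benevento et al. for this task needs an additional exploring robot, and it assumes that the Voronoi coverage law finds a global minimum. We show that a small Brownian dither in the gradient coverage law replaces both. For any bounded density and any fixed relative accuracy, the dithered law approaches the global optimum in time $O(n^2\log n)$ from every initial configuration. From a configuration of cost $O(1/n)$ the time is $O(n\log^2 n)$, which is optimal for this law up to the logarithms. The dither also makes the robots' own positions persistently exciting. We deduce that the average expected regret against the global optimum, counted along the whole trajectory, tends to zero. This holds for Gaussian Process fields with known hyper-parameters and polynomially sublinear information gain, with importance clipped to $[0,1]$. The bound is proportional to $1/n$ and decays as a small inverse power of the logarithm of time.**

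## I. INTRODUCTION

In coverage control, robots spread over a domain to minimize a locational cost weighted by a density function. The standard solution moves each robot toward the centroid of its Voronoi cell [2]. It needs only neighbor information, but it can stop at a poor equilibrium. When the density is unknown, the law is run on a surrogate built from measurements [1], [3]. A second difficulty then appears: robots that cover well need not visit the places where the surrogate is wrong.

Benevento et al. [1] proved no-regret against the global optimum by setting both difficulties aside. A drone, whose position carries no cost, samples the most uncertain point. The control law is assumed to return a global minimizer [1, Assumption IV.3], which those authors identify as their central idealization. Both devices remain in the recent analysis [4]. Other works change the benchmark. Wei et al. [5], [6] measure the distance from a centroidal partition, and obtain $O(T^{2/3}\log^3T)$ regret in [5]. The works [7], [8] treat a submodular reward, and their efficient algorithms compete with a fraction $1-1/e$ of the optimum.

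Randomized motion has been used for exploration [9], and noise is a classical remedy for local minima [10]. General annealing theorems, however, give no polynomial dependence on the number of robots. For a related equal-mass energy, [11] shows that the best value visited by a Langevin chain converges to the global minimum. Approximation schemes for $k$-means [12], [13] run in polynomial time, but they search centrally over exchanges of several centers.

In this paper we keep the gradient coverage law and add independent noise to each robot. Theorem III.1 shows that this law is nearly globally optimal in polynomial time from any start, and that it samples the whole domain. Arbitrary starts matter because a team that does not know the density cannot be deployed in the right proportions beforehand. The law itself must carry robots across the domain, through the rest of the team. Theorem IV.2 then gives no-regret on a continuous domain with neither oracle nor drone, under the assumptions stated in the abstract. Its bound decreases with the number of robots, as [1] hoped.

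Both theorems rest on a geometric fact. Every configuration contains many robots that are cheap to remove, and reinserting a robot anywhere never increases the cost. These robots can therefore cross the domain at bounded cost. We combine this fact with several established methods: entropy production and block estimates [14], [15], almost stationary distributions [16], [17], exchange arguments [12], [13], and spectral profiles [18].

Section II fixes the model. Section III analyzes the dithered law. Section IV gives the learning algorithm and its regret. Section V proves a lower bound and lists the restrictions.

## II. PRELIMINARIES

Let $\mathcal D\subset\mathbb R^2$ be compact and convex, with area one. There are $n\ge2$ robots, and $\Lambda\triangleq1+\log n$. The positive constants $c,C,C_0,C_1,\dots$ depend only on $\mathcal D$, and $c,C$ may change from line to line.

For $\mathbf x=(x_1,\dots,x_n)$, let $d_{\mathbf x}(q)=\min_i\|q-x_i\|$. Let $\mathcal V_i$ be the Voronoi cells, with ties broken by index. For a measurable density $\psi:\mathcal D\to[0,1]$, put
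$$\ell(\psi,\mathbf x)\triangleq\int_{\mathcal D}d_{\mathbf x}^2\,\psi,\qquad \ell^*(\psi)\triangleq\min_{\mathbf x}\ell(\psi,\mathbf x).$$
A cell of mass $m_i=\int_{\mathcal V_i}\psi$ costs at least as much as a centered disc of area $m_i$:
$$\int_{\mathcal V_i}\|q-x_i\|^2\psi(q)\,dq\ge \frac{m_i^2}{2\pi}.\tag{1}$$
Hence $(\int\psi)^2/(2\pi n)\le\ell^*(\psi)\le C/n$, where the upper bound comes from a grid. For a fixed nonzero density, an excess cost $\epsilon/n$ is thus a relative error $O(\epsilon)$.

The *dithered law* with temperature $\theta$ is
$$dx_i=2n\int_{\mathcal V_i}(q-x_i)\psi(q)\,dq\;ds+\sqrt{2\theta/n}\;dB_i,\tag{2}$$
with independent planar Brownian motions $B_i$ and normal reflection at the boundary. The drift is $2nm_i(c_i-x_i)$, where $c_i$ is the centroid of $\mathcal V_i$. This is the gradient form of the law of [2]. The factor $n$ makes a typical gain of order one. Except in Section V, we take $0<\theta\le\theta_0$, with $\theta_0$ small and depending only on $\mathcal D$.

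*Rescaling.* In the proofs we dilate the domain to $\Omega=\sqrt n\,\mathcal D$, which has area $n$, and keep the same names for points and densities. Put
$$E(\mathbf x)=\int_\Omega d_{\mathbf x}^2\psi=n^2\ell,\qquad E^*=\min E,\qquad \Phi(\mathbf x)=\int_\Omega d_{\mathbf x}^4\psi .$$
Then (2) becomes $d\mathbf x=-\nabla E\,ds+\sqrt{2\theta}\,d\mathbf B$. We have $E^*\le Cn$ and $E\le Cn^2$. Cauchy–Schwarz and (1) give
$$E^2\le n\Phi,\qquad \|\nabla E\|^2\le CE^{3/2},\qquad \sum_i\|\nabla_iE\|\le E+n.\tag{3}$$

Let $\nu$ be the probability measure on $\Omega^n$ with density $w=e^{-E/\theta}/\mathcal Z$. For $g\in H^1(\Omega^n)$, let $\mathcal I(g)=\int\|\nabla g\|^2d\nu$. For a probability density $\rho$, let $H(\rho)\ge0$ be its relative entropy with respect to the uniform distribution. Its free energy is
$$F(\rho)\triangleq\int E\rho+\theta H(\rho)=F(\nu)+\theta\,\mathrm{KL}(\rho\|\nu).$$
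Since $F(\nu)=-\theta\log(\mathcal Z/n^n)$,
$$F(\nu)\ge E^*,\qquad \nu(E>r)\le e^{(F(\nu)-r)/\theta}.\tag{4}$$

We use the following standard facts.

**(F1)** The process exists and is unique in law, by [21] and Girsanov's theorem. It is reversible for $\nu$, with Dirichlet form $\theta\mathcal I$. Let $f_s$ be its density with respect to $\nu$, and suppose $f_{s_0}\in L^2(\nu)$. Then $\frac{d}{ds}\int uf_s\,d\nu=-\theta\int\nabla u\cdot\nabla f_s\,d\nu$ for $u\in H^1$, and [22]
$$4\theta\int_{s_0}^\infty\mathcal I(\sqrt{f_s})\,ds\le\mathrm{KL}(f_{s_0}\nu\|\nu)\le\log\|f_{s_0}\|_{L^2(\nu)}^2 .$$

**(F2)** The Neumann heat kernel of $\Omega$ at time $s\le1$ is at most $C/s$ [23].

**(F3)** Write $\langle\cdot\rangle$ for the average over $\Omega$. For $p\ge1$, $\langle|g-\langle g\rangle|^{2p}\rangle^{1/p}\le Cp\int_\Omega\|\nabla g\|^2$ [24, Lemmas 7.12 and 7.16]. On a square, a function $r$ with mean $\bar r$ satisfies $\|r-\bar r\|_{L^2}\le C\|\nabla r\|_{L^1}$.

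**(F4)** With respect to a product measure, variance and relative entropy are at most the sums of their expected one-coordinate conditional versions [25].

**(F5)** The log-Sobolev inequality for $\Omega$, tensorization, and the Holley–Stroock perturbation lemma give $\mathrm{KL}(g^2\nu\|\nu)\le Cn\,e^{\sup E/\theta}\,\mathcal I(g)$ when $\int g^2d\nu=1$ [22].

## III. GLOBAL ANALYSIS OF THE DITHERED LAW

**Theorem III.1.** *Let $\psi:\mathcal D\to[0,1]$ be measurable, $0<\theta\le\theta_0$ and $v\ge\log(1/\theta)$. Run (2) from any configuration $\mathbf x^0$, and set $W=n\ell(\psi,\mathbf x^0)+\Lambda+v$.*

*(a) For every $s\ge\exp(\theta^{-62})\,n\Lambda W$,*
$$\mathbb P\big(\ell(\psi,\mathbf x(s))-\ell^*(\psi)>C\theta v/n\big)\le3e^{-nv}.$$

*(b) For every $s\ge0$, $\;\mathbb P\big(\ell(\psi,\mathbf x(s))>CW/n\big)\le2e^{-nv}$.*

*(c) For every measurable $h:\mathcal D\to[0,1]$ and every $S>0$,*
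$$\int_{\mathcal D}h\le e^{C/\theta}\left(\frac1S\int_0^S\mathbb E\,\frac1n\sum_ih(x_i(s))\,ds+\frac{nW}{S}\right).$$

With $v=\log(1/\theta)$, the excess cost in (a) is $C\theta\log(1/\theta)/n$. For fixed $\theta$, the waiting time is always $O(n^2\log n)$, and it is $O(n\log^2n)$ if the initial cost is $O(1/n)$. Part (a) will replace the oracle, and part (c) will replace the drone.

### A. Spare robots

Part (i) of the next lemma adapts Dudley's approximation of convex bodies [19].

**Lemma III.2.** *Let $\mathbf x\in\Omega^n$.*

*(i) For every integer $j\ge1$ there is a nonempty subteam $Y$ of at most $j$ robots with $d_Y^2\le d_{\mathbf x}^2+Cn/j$ on $\Omega$.*

*(ii) There are at least $n/4$ robots, called spare, such that deleting any $j$ of them increases $\int_\Omega d_{\mathbf x}^2$ by at most $C_1j$.*

*(iii) For $0<\kappa\le1/4$ there is $\mathbf x'\in\Omega^n$ with $d_{\mathbf x'}^2\le C/\kappa$ and $\int_\Omega(d_{\mathbf x'}^2-d_{\mathbf x}^2)_+\le C\kappa n$.*

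*Proof:* (i) Divide $\Omega$ into at most $j$ pieces of squared diameter at most $Cn/j$. Let $z(q)$ be the robot nearest to $q$. For each piece containing some midpoint $(q'+z(q'))/2$, choose one such $q'$ and put $z'=z(q')$ in $Y$. Given $q$ and $z=z(q)$, take the representative $q'$ of the piece containing $(q+z)/2$. Since $\|q'-z\|\ge\|q'-z'\|$,
$$\|q-z'\|^2-\|q-z\|^2\le2(q-q')\cdot(z-z')\le\tfrac12\|q+z-q'-z'\|^2\le Cn/j.$$

(ii) Apply (i) with $j=\lfloor n/2\rfloor$. At least $n/2$ robots are outside $Y$, and fewer than $n/4$ cells have area greater than $4$. Call a robot spare if it is outside $Y$ and its cell has area at most $4$. Deleting spare robots increases $d_{\mathbf x}^2$ only on their cells, and by at most $C$ there.

(iii) Move $\lfloor\kappa n\rfloor$ spare robots onto a grid. If $\kappa n<1$, take $\mathbf x'=\mathbf x$. ∎

Let $G_i=E(\mathbf x_{-i})-E(\mathbf x)\ge0$ be the cost of deleting robot $i$. The weight $w_i=e^{-G_i/\theta}w$ does not depend on $x_i$. By Lemma III.2(ii),
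$$w_i\le w\le\frac4n\,e^{C_1/\theta}\sum_jw_j.\tag{5}$$
Let $\bar g_i$ be the average of $g$ over $x_i\in\Omega$. Applying (F3) with $p=1$ in each variable, and then $w_i\le w$, gives
$$\sum_i\int(g-\bar g_i)^2w_i\le Cn\,\mathcal I(g).\tag{6}$$
This inequality lets us move a robot across the whole domain.

On any probability space, $(\mathsf Eg)^2\le2g^2+2(g-\mathsf Eg)^2$. Hence, for $0\le h\le1$,
$$\mathsf Eh\cdot\mathsf Eg^2\le2\,\mathsf E(hg^2)+3\operatorname{Var}g.\tag{7}$$

### B. Almost stationary distributions

In this subsection $g\ge0$ belongs to $H^1$ and $\int g^2d\nu=1$. We write $\mathcal I=\mathcal I(g)$, and $\mathbb P_g,\mathbb E_g$ refer to the distribution $g^2\nu$.

**Lemma III.3 (Excitation).** *For measurable $h:\Omega\to[0,1]$,*
$$\langle h\rangle\le e^{C/\theta}\Big(\mathbb E_g\,\frac1n\sum_ih(x_i)+\mathcal I\Big).$$

*Proof:* By (7) in the variable $x_i$,
$$\langle h\rangle\int g^2w_i\le2\,\mathbb E_gh(x_i)+3\int(g-\bar g_i)^2w_i.$$
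Sum over $i$ and use (5) and (6). ∎

**Lemma III.4 (Holes).** *There is $A=A(\mathcal D)$ such that, for $u\ge A$,*
$$\mathbb P_g(\Phi>un)\le e^{-cu/\theta}+e^{C/\theta}\Lambda\mathcal I.$$

*Proof:* Fix $\mathbf x_{-i}$ with $\Phi(\mathbf x_{-i})>un$, and let $d=d_{\mathbf x_{-i}}$. As a function of $y=x_i$,
$$G_i(y)=\int_\Omega(d(q)^2-\|q-y\|^2)_+\psi(q)\,dq.$$
By convexity, a disc of radius $r\le\operatorname{diam}\Omega$ centered in $\Omega$ meets $\Omega$ in area at least $cr^2$. Therefore $\langle G_i\rangle\ge2c_1u$ for some $c_1=c_1(\mathcal D)>0$.

Take $A\ge1/c_1$ and set $h=(G_i-c_1u)_+/\langle(G_i-c_1u)_+\rangle$. The denominator is at least one. Thus $\langle h\rangle=1$, $h\le Cn^2$, and $hw_i\le e^{-c_1u/\theta}w$. As in (7),
$$\langle g^2\rangle\le2\langle hg^2\rangle+\langle(2h+1)(g-\bar g_i)^2\rangle.$$
Apply Hölder's inequality and (F3) with $p=\Lambda$. The conjugate norm of $h$ is at most $(\sup h)^{1/\Lambda}\le C$. So the last term is at most $C\Lambda\int_\Omega\|\nabla_ig\|^2dx_i$.

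Multiply by $nw_i$ and integrate over these $\mathbf x_{-i}$. Since $\Phi(\mathbf x_{-i})\ge\Phi(\mathbf x)$,
$$\int_{\{\Phi>un\}}g^2w_i\le2e^{-c_1u/\theta}+Cn\Lambda\int\|\nabla_ig\|^2d\nu.$$
Sum over $i$, use (5), and enlarge $A$. ∎

The next three lemmas assume $n>\theta^{-29}$. Fix a bi-Lipschitz map from the unit square onto $\mathcal D$. Divide the square into $\lceil\theta^2\sqrt n\rceil^2$ equal square *blocks*, and each block into $\lceil\theta^{-3}\rceil^2$ equal square *pixels*. Carry this partition to $\Omega$. Then:

- blocks have diameter at most $C\theta^{-2}$ and area between $1$ and $C\theta^{-4}$;
- pixels have diameter at most $C\theta$ and area at least $c\theta^2$;
- at most $C\theta n$ pixels touch the boundary of their block. We call these *rim pixels*.

For $N\ge1$, a robot is *$N$-crowded* if at least $N$ other robots share its block. Let $M_N$ count these robots.

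**Lemma III.5 (Crowds).** $\;\mathbb E_gM_N\le C\theta^{-4}N^{-1/3}(n+\mathbb E_gE)+Cn\mathcal I.$

*Proof:* Crowded robots occupy at most $n/N$ blocks. With $\delta=N^{-1/3}$, a maximal $\delta$-separated set of them has at most $Cn\theta^{-4}N^{-1/3}$ members. Every other crowded robot has a neighbor within $\delta$, so $G_i\le\int_{\mathcal V_i}(2\delta d_{\mathbf x}+\delta^2)\psi$. These costs sum to at most $\delta(E+2n)$. Hence at most $\delta(E+2n)/\theta$ of them exceed $\theta$.

It remains to count crowded robots with $G_i\le\theta$, for which $w\le e\,w_i$. Given $\mathbf x_{-i}$, robot $i$ is crowded exactly when $x_i$ lies in a set $\mathcal C$ of area at most $C\theta^{-4}n/N$. Moreover,
$$\int_{\mathcal C}g^2dx_i\le\frac{2|\mathcal C|}{n}\int_\Omega g^2dx_i+2\int_\Omega(g-\bar g_i)^2dx_i.$$
Multiply by $e\,w_i$, integrate, and sum over $i$. By (6), the expected count is at most $C\theta^{-4}n/N+Cn\mathcal I$. ∎

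**Lemma III.6 (Exchanges).** *Let $N=\theta^{-21}$, $\eta=140\,\theta\log(1/\theta)$ and*
$$\mathcal B=\{\Phi\le An,\ M_N\le\theta n,\ E\ge E^*+\eta n\}.$$
*Then $\mathbb P_g(\mathcal B)\le\theta^2+\exp(\theta^{-60})\,\mathcal I$.*

*Proof:* **Step 1: a target pattern.** Delete $\lceil C\theta n\rceil$ spare robots from an optimal configuration, obtaining a set $Z$ with $E(Z)\le E^*+C\theta n$. *Mark* all rim pixels and all pixels meeting $Z$. We delete enough robots that at most $(1-2\theta)n$ pixels are marked.

Let $K=\theta^{-26}$ and $p=K/n$. Form $U$ by selecting each block independently with probability $p$, and use $\mathsf P,\mathsf E$ for this randomness. Let $J$ be the set of labels of robots in $U$, and $\mathcal V_J$ the union of their cells. The *fiber* of $\mathbf x$ is the copy of $U^J$ obtained by moving these robots within $U$ and fixing the others.

Suppose $\mathbf x'$ is in this fiber and occupies every marked pixel of $U$. A segment in $\Omega$ that leaves a block meets the closure of one of its rim pixels. For $q\in U$, apply this to the segment from $q$ to its nearest point of $Z$. Whether or not that segment leaves the block, we get $d_{\mathbf x'}(q)\le d_Z(q)+C\theta$. For $q\in\mathcal V_J\setminus U$, the segment from $q$ to its former robot gives $d_{\mathbf x'}(q)\le d_{\mathbf x}(q)+C\theta$. Elsewhere the distance does not increase. Consequently $E(\mathbf x)-E(\mathbf x')\ge\Gamma$, where
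$$\Gamma\triangleq\int_U\big(d_{\mathbf x}^2-(d_Z+C\theta)^2\big)\psi-\int_{\mathcal V_J}\big((d_{\mathbf x}+C\theta)^2-d_{\mathbf x}^2\big)\psi.$$

**Step 2: many selections allow an improvement.** Fix $\mathbf x\in\mathcal B$. By (3), $E(\mathbf x)\le\sqrt A\,n$. Each point lies in $U$ with probability $p$, and in $\mathcal V_J$ with probability $p$. Hence $\mathsf E\Gamma\ge K(\eta-C\theta)\ge3\eta K/4$. Summing over blocks $Q$,
$$\mathsf E\Gamma_+^2\le p^2E(\mathbf x)^2+p\sum_Q\Big(\int_Qd_{\mathbf x}^2\psi\Big)^2\le AK^2+C\theta^{-4}AK\le CK^2.$$
Cauchy–Schwarz now yields $\mathsf P(\Gamma\ge\eta K/2)\ge c\theta^2$.

Each of the following events has probability at most $C\theta^3$.

1. *$U$ contains more marked pixels than robots.* The number of uncrowded robots in $U$ minus the number of marked pixels has mean at least $\theta K$. Its variance is at most $CNK$. Apply Chebyshev's inequality.
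2. *$U$ contains more than $2K$ marked pixels.* This number has mean at most $K$ and variance at most $C\theta^{-6}K$.
3. *$|U|$ or $|\mathcal V_J|$ exceeds $\theta^{-29}$.* Both have mean $K$.
4. *$J$ meets the subteam of Lemma III.2(i) with $j=\lfloor\theta^{29}n\rfloor$.* This has probability at most $pj$.

Suppose none of them occurs. Then deleting the robots in $J$ leaves a nonempty team and increases $E$ by at most $B=C\theta^{-58}$. Assign distinct robots of $J$ to the marked pixels of $U$. This shows that all these pixels are occupied on a fraction of the fiber at least $(c\theta^{31})^{2K}\ge\alpha\triangleq\theta^{64K}$.

Call any pair $(\mathbf x,U)$ *favorable* if it has these two properties:

- deleting $J$ leaves a nonempty team and costs at most $B$;
- $E\le E(\mathbf x)-\eta K/2$ on a fraction at least $\alpha$ of the fiber.

Every $\mathbf x\in\mathcal B$ is thus favorable with $\mathsf P$-probability at least $c\theta^2$.

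**Step 3: an inequality on each fiber.** Fix $U$ and a fiber $\mathcal F$ that has favorable points. Let $w^\sharp$ be the supremum of $w$ over those points. Passing to the limit in the two properties gives $w_i\ge e^{-B/\theta}w^\sharp$ on $\mathcal F$ for $i\in J$, and $w\ge\theta^{-70K}w^\sharp$ on a fraction at least $\alpha$ of $\mathcal F$.

Apply (7) to the uniform distribution on $\mathcal F$, with $h$ the indicator of that fraction. By (F4), the variance of $g$ is at most the mean of $\sum_{i\in J}(g-\bar g_i)^2$, because $\bar g_i$ does not depend on $x_i$. Therefore
$$\alpha\int_{\mathcal F}\mathbf 1_{\rm fav}\,g^2w\le2\theta^{70K}\int_{\mathcal F}g^2w+3e^{B/\theta}\sum_{i\in J}\int_{\mathcal F}(g-\bar g_i)^2w_i.$$
Integrate over all fibers and average over $U$. Since $\mathsf P(i\in J)=K/n$, inequality (6) gives
$$c\theta^2\alpha\,\mathbb P_g(\mathcal B)\le2\theta^{70K}+Ce^{B/\theta}K\mathcal I.$$
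This implies the claim for small $\theta$. ∎

**Lemma III.7 (Entropy).** *Suppose $g$ is symmetric in the robots, $\mathbb E_gE\le Cn$ and $\Lambda\mathcal I\le1$. Then $\rho=g^2w$ satisfies $H(\rho)\le Cn\log(1/\theta)$.*

*Proof:* Let $Q_i$ be the block of robot $i$, and $N_Q$ the number of robots in $Q$. By the chain rule, $H=H_1+H_2$. Here $H_1$ is the relative entropy of $(Q_1,\dots,Q_n)$, and $H_2$ is the conditional relative entropy of the positions.

By symmetry, a block sequence has $\rho$-probability at most $\prod_QN_Q!/n!$. Its uniform probability is at least $n^{-n}$. So $H_1\le n+\mathbb E_g\sum_i\log N_{Q_i}$. With $N_0=\theta^{-12}$,
$$\sum_i\log N_{Q_i}\le n\log(1+N_0)+\int_{N_0}^nM_N\,\frac{dN}N.$$
Lemma III.5 gives $H_1\le Cn\log(1/\theta)$.

For a probability density $r$ on a block $Q$, Jensen's inequality and (F3), transported by the bi-Lipschitz map, give
$$\int_Qr\log(|Q|r)\le\log(|Q|\,\|r\|_{L^2}^2)\le2\log(1+C\theta^{-2}\|\nabla r\|_{L^1}).$$
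Apply this to the density of $x_i$ given $\mathbf x_{-i}$ and $Q_i$. By (F4) and concavity,
$$H_2\le2n\log\Big(1+\frac{C}{\theta^2n}\sum_i\int\|\nabla_i\rho\|\Big).$$
Finally, (3) gives $\sum_i\int\|\nabla_i\rho\|\le n+\mathcal I+(\mathbb E_gE+n)/\theta\le Cn/\theta$. ∎

### C. Escape from small sets

**Proposition III.8.** *Let $\lambda=\exp(-\theta^{-61})/\Lambda$. For every $n\ge2$:*

*(i) $F(\nu)\le E^*+C_2\theta n\log(1/\theta)$.*

*(ii) Every symmetric $g\ge0$ in $H^1$ with $\nu(g>0)<\theta^{C_2n}$ satisfies $\mathcal I(g)\ge\lambda\int g^2d\nu$.*

*Proof:* Let $g\ge0$ be symmetric, with $\int g^2d\nu=1$ and $\mathcal I(g)\le\lambda$. We construct a density $\rho$ carried by $\{g>0\}$ with
$$F(\rho)\le E^*+C_2\theta n\log(1/\theta).\tag{8}$$
The choice $g=1$ then proves (i). Part (ii) follows from
$$-\log\nu(g>0)\le\mathrm{KL}(\rho\|\nu)\le(F(\rho)-E^*)/\theta.$$

Suppose first that $n\le\theta^{-29}$. Take $\rho=g^2w$. By (F5), $F(\rho)\le F(\nu)+\theta$. To bound $F(\nu)$, place each robot independently and uniformly within distance $\theta$ of its optimal position. This distribution has energy at most $E^*+C\theta n$ and entropy at most $n\log(Cn/\theta^2)$. Since $\nu$ minimizes $F$, (8) follows.

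Now suppose $n>\theta^{-29}$. Let $L=\theta^{-31}n$ and $\chi=\min\{1,(2-E/L)_+\}$. By (3) and Lemma III.4,
$$\mathbb P_g(E>L)\le\exp(-\theta^{-61}/2).$$
Also $\|\nabla\chi\|^2\le CL^{-1/2}\mathbf 1_{E>L}\le(C/\Lambda)\mathbf 1_{E>L}$. Hence $\tilde g=g\chi/\|g\chi\|_{L^2(\nu)}$ satisfies
$$\Lambda\,\mathcal I(\tilde g)\le\exp(-\theta^{-61}/3).$$
Take $\rho=\tilde g^2w$. On its support $E\le2L$. Integrating the tail bound of Lemma III.4 for $E^2\le n\Phi$ over this range gives $\mathbb E_{\tilde g}E^2\le Cn^2$.

Lemma III.4, Lemma III.5 with Markov's inequality, and Lemma III.6 now give $\mathbb P_{\tilde g}(E\ge E^*+\eta n)\le C\theta^2$. By Cauchy–Schwarz, $\mathbb E_{\tilde g}E\le E^*+\eta n+C\theta n$. Adding Lemma III.7 proves (8). ∎

*Proof of Theorem III.1:* We first obtain a density of controlled norm. The convex set $\Omega^n$ has diameter at most $Cn$, and $\|\nabla E\|\le Cn^{3/2}$. Reflection does not increase the distance to $\mathbf x^0$. So Itô's formula gives
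$$\|\mathbf x(s)-\mathbf x^0\|^2\le Cn^{5/2}s+\mathcal M_s,$$
where the continuous martingale $\mathcal M$ has quadratic variation at most $Cn^2s$.

Take $s_0=c/(n^5v)$, and let $\mathcal G$ be the event that $\|\mathbf x(s)-\mathbf x^0\|^2\le1/n$ for all $s\le s_0$. The exponential martingale inequality gives $\mathbb P(\mathcal G)\ge1-e^{-nv}\ge1/2$. On $\mathcal G$, we have $E\le E(\mathbf x^0)+Cn$ up to time $s_0$.

By Girsanov's theorem, the density of $\mathbf x(s_0)$ is $\zeta p_0$, where $p_0$ is the density without drift and $\int\zeta^2p_0\le e^{C/\theta}$. By (F2), $p_0\le(C/(\theta s_0))^n$.

Let $f_s$ be the $\nu$-density of $\mathbf x(s)$ conditioned on $\mathcal G$, averaged over relabelings. This averaging changes no quantity in the theorem and does not increase $L^2(\nu)$ norms. Since $\mathcal Z\le n^n$,
$$\|f_{s_0}\|_{L^2(\nu)}^2\le4e^{C/\theta}\Big(\frac{Cn}{\theta s_0}\Big)^ne^{(E(\mathbf x^0)+Cn)/\theta}\le e^{CnW/\theta}.\tag{9}$$
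After time $s_0$, the density $f_s$ evolves as in (F1).

(a) Put $a=\theta^{-C_2n}$ and $g_s=(f_s-a)_+$. Markov's inequality gives $\nu(g_s>0)<1/a$. By Proposition III.8(ii),
$$\frac d{ds}\int g_s^2\,d\nu=-2\theta\,\mathcal I(g_s)\le-2\theta\lambda\int g_s^2\,d\nu.$$
With (9), this gives $\int g_s\,d\nu\le e^{-nv}$ for $s\ge\exp(\theta^{-62})n\Lambda W$.

By (4) and Proposition III.8(i), the set $\{E>E^*+(2C_2+1)\theta nv\}$ has $\nu$-measure at most $e^{-nv}/a$. Since $f_s\le a+g_s$, its probability given $\mathcal G$ is at most $2e^{-nv}$. Adding $\mathbb P(\mathcal G^c)$ proves (a).

(b) For $s\le s_0$, the bound holds on $\mathcal G$. For $s>s_0$, use $\mathbb P(E>r\mid\mathcal G)\le\|f_{s_0}\|_{L^2(\nu)}\,\nu(E>r)^{1/2}$. By (4), (9) and $F(\nu)\le Cn$, this is at most $e^{-nv}$ when $r=CnW$.

(c) The claim is trivial if $S<2$, because then $nW/S\ge1$. Otherwise apply Lemma III.3 to $\sqrt{f_s}$ and average over $[s_0,S]$. By (F1) and (9), the time integral of $\mathcal I(\sqrt{f_s})$ is at most $CnW/\theta^2$. Removing the conditioning on $\mathcal G$ costs a factor of at most two. ∎

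## IV. DITHERED COVERAGE ALGORITHM

### A. Algorithm description

The field $\phi$ is now unknown. A robot at $x$ measures $\phi(x)+\varepsilon$, with independent $\mathcal N(0,\sigma^2)$ errors and $\sigma>0$.

**Assumption IV.1.** *The field $\phi$ is a Gaussian Process on $\mathcal D$ with continuous paths, known mean, and known covariance $k\le1$.*

A Gaussian field can be negative, so we measure coverage with $\varphi=\min\{1,\max\{0,\phi\}\}$. It equals $\phi$ on every realization with values in $[0,1]$. Let $\mu^{(t)}$ and $\sigma^{(t)}$ be the posterior mean and standard deviation after step $t$. Steps are numbered from $t_0$, and the index $t_0-1$ denotes the prior.

**Dithered Coverage Algorithm**

*Initialization.* Start from any $\mathbf x^0$. Choose an integer $t_0\ge\max\{C_0,(n\ell(1,\mathbf x^0))^4\}$, where $C_0$ is large. Set
$$\theta_t=(\log t)^{-1/62},\qquad S_t=t^2n\Lambda^3,$$
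and choose any numbers $b_t$ with $|b_t|\le e^{1/\theta_t}$.

*For* $t=t_0,t_0+1,\dots$:

1. Form the surrogate $\psi^{(t)}$ by clipping $\mu^{(t-1)}+b_t\sigma^{(t-1)}$ to $[\sqrt{\theta_t},1]$.
2. From the current positions, run (2) with $\psi^{(t)}$ and $\theta_t$ for time $S_t$.
3. At an independent, uniformly random instant of this run, let each robot measure the field at its own position $x_i^{(t)}$.
4. At the end of the run, update the posterior.

The sign of $b_t$ plays no role. The algorithm includes the posterior mean and, for large $t_0$, lower and upper confidence surrogates with $|b_t|=O(\sqrt{\log t})$, as in [1], [3]. If the initial unweighted cost is $O(1/n)$, as for a grid, then $t_0$ can be chosen independently of $n$.

### B. No-regret analysis

We charge the team at all times, including while it moves:
$$R(s)\triangleq\int_0^s\big(\ell(\varphi,\mathbf x(u))-\ell^*(\varphi)\big)\,du.$$
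Let $\gamma_T$ be the maximum information gain from $T$ measurements [20]. It is the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over covariance matrices $\mathbf K$ of $T$ points. Put $\bar\gamma_T=1+\gamma_T/\log(1+\sigma^{-2})$.

**Theorem IV.2.** *Under Assumption IV.1, suppose time $s$ falls in step $T\ge2t_0$. Then $T$ is within constant factors of $(s/(n\Lambda^3))^{1/3}$, and*
$$\frac{\mathbb E R(s)}s\le\frac Cn\left[(\log T)^{-1/248}+e^{C(\log T)^{1/62}}\sqrt{\frac{\bar\gamma_T}T}\,\right].$$
*In particular, if $\gamma_T=O(T^{1-a})$ for some $a>0$, the algorithm has asymptotic no-regret against the global optimum, and the bracket tends to zero uniformly in $n$.*

The condition on $\gamma_T$ holds for the squared-exponential kernel and for Matérn kernels of smoothness greater than one [20].

*Proof:* We start with a deterministic comparison. Write $\Delta_\psi(\mathbf x)=n(\ell(\psi,\mathbf x)-\ell^*(\psi))$.

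**Lemma IV.3.** *Suppose $\sqrt\theta\le\psi\le1$, $0\le\varphi\le1$ and $\varphi-\xi\le\psi\le\varphi+\sqrt\theta+\xi$, where $\xi\ge0$. Then, for every $\mathbf x$,*
$$\Delta_\varphi(\mathbf x)\le2\theta^{-1/2}\Delta_\psi(\mathbf x)+C\theta^{1/4}+\frac C\theta\int_{\mathcal D}\xi.$$

To prove the lemma, work in $\Omega$ and indicate the density by a subscript. Lemma III.2(iii) with $\kappa=\theta$ gives, for $h_0=C/\theta$,
$$E_\psi^*\le E_\psi(\mathbf x)-\int_\Omega(d_{\mathbf x}^2-h_0)_+\psi+C\theta n.$$
Since $\varphi-\psi\le\min\{\xi,1\}$ and $\psi\ge\sqrt\theta$, it follows that
$$E_\varphi(\mathbf x)-E_\psi(\mathbf x)\le h_0\int_\Omega\xi+\theta^{-1/2}\big(E_\psi(\mathbf x)-E_\psi^*+C\theta n\big).$$
Next apply Lemma III.2(iii) with $\kappa=\theta^{1/4}$ to a minimizer for $\varphi$. This gives
$$E_\psi^*-E_\varphi^*\le C\theta^{1/4}n+C\theta^{-1/4}\int_\Omega(\sqrt\theta+\xi).$$
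Add the last two inequalities to $E_\psi(\mathbf x)-E^*_\psi$ and divide by $n$. This proves the lemma.

Below, Theorem III.1 is applied conditionally on the history before each step.

**The team stays spread out.** Let $\mathcal A_t$ be the event that $n\ell(1,\mathbf x)\le t^{1/4}$ at the start of step $t$. It holds for $t=t_0$. On $\mathcal A_t$, and for $\log(1/\theta_t)\le v\le\log t$, we have $W\le3t^{1/4}\Lambda$. Since $\exp(\theta_t^{-62})=t$, the waiting time in Theorem III.1(a) is at most
$$\tau_t=3t^{5/4}n\Lambda^2\le S_t.$$
Take $v=\log t$. With conditional probability at least $1-3t^{-n}$, the step ends with
$$n\ell(1,\mathbf x)\le\theta_t^{-1/2}\,n\ell(\psi^{(t)},\mathbf x)\le C\theta_t^{-1/2}(1+\log t)\le t^{1/4}.$$
A union bound gives $\mathbb P(\mathcal A_t^c)\le C2^{-n}$. Moreover, $\mathcal A_t$ is certain once $t\ge Cn^4$. Therefore
$$n\,\mathbb P(\mathcal A_t^c)\le C/t,\qquad\sum_t\mathbb P(\mathcal A_t^c)\le C.\tag{10}$$

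**The surrogate is covered well.** On $\mathcal A_t$, take $v=\log(1/\theta_t)$, and recall that $\Delta_\psi\le Cn$ always. After time $\tau_t$, part (a) bounds the conditional expectation of $\Delta_{\psi^{(t)}}$ by $C\theta_t\log(1/\theta_t)$. Before that time, part (b) bounds it by $CW$. This transient contributes at most $CW\tau_t/S_t\le Ct^{-1/2}$ to the average over the step.

Let $r^{(t)}$ be the time average of the true excess cost during step $t$. Put $z_t=\int_{\mathcal D}(\sigma^{(t-1)})^2$. Lemma IV.3 applies with
$$\xi=|\phi-\mu^{(t-1)}-b_t\sigma^{(t-1)}|.$$
The posterior expectation of $\xi(q)$ is at most $(1+|b_t|)\sigma^{(t-1)}(q)$. Together with (10), this yields
$$n\,\mathbb Er^{(t)}\le C\theta_t^{1/4}+e^{C/\theta_t}\sqrt{\mathbb Ez_t}.\tag{11}$$

**The field is learned.** Apply Theorem III.1(c) with $h=(\sigma^{(t-1)})^2$. The sampling instant is uniform, and $nW/S_t\le3t^{-7/4}$ on $\mathcal A_t$. Hence
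$$\mathbb Ez_t\le e^{C/\theta_t}\Big(\mathbb E\,\frac1n\sum_i\sigma^{(t-1)}(x_i^{(t)})^2+3t^{-7/4}\Big)+\mathbb P(\mathcal A_t^c).$$

Fix a robot $i$. Discarding the other robots' measurements can only increase the posterior variance. Let $u_t\le1$ be the resulting variance at $x_i^{(t)}$. The determinant identity [20, Lemma 5.3] gives
$$\tfrac12\sum_{t\le T}\log(1+\sigma^{-2}u_t)\le\gamma_T.$$
By concavity, $\sum_{t\le T}u_t\le2\gamma_T/\log(1+\sigma^{-2})$. Averaging over robots and using (10), we obtain $\sum_{t\le T}\mathbb Ez_t\le e^{C/\theta_T}\bar\gamma_T$.

**Conclusion.** Sum (11) and apply Cauchy–Schwarz:
$$n\sum_{t=t_0}^T\mathbb Er^{(t)}\le CT(\log T)^{-1/248}+e^{C/\theta_T}\sqrt{T\bar\gamma_T}.\tag{12}$$
If $s$ falls in step $T\ge2t_0$, then $cTS_T\le s\le TS_T$ and $R(s)\le S_T\sum_{t\le T}r^{(t)}$. The theorem follows. ∎

Because the sampling instants are uniform, (12) also bounds $n$ times the expected regret summed over the sampled configurations, which is the regret considered in [1].

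## V. LOWER BOUND AND SCOPE

Neither the dither nor a waiting time of order $n$ can be removed from Theorem III.1, even when the density is known.

**Proposition V.1.** *There is a density $\psi:\mathcal D\to[0,1]$ with the following property for all large $n$. Start the robots independently and uniformly. Then*
$$\mathbb P\big(\ell(\psi,\mathbf x(s))\ge2\ell^*(\psi)\big)\ge\tfrac12$$
*whenever $0<\theta\le1$ and $s\le cn$. If $\theta=0$, the same holds for every $s$.*

*Proof:* Take concentric closed discs $\mathcal O_r\subset\mathcal O_{3r}\subset\mathcal O_{4r}\subset\mathcal D$, and let $\psi$ be the indicator of $\mathcal O_r$. Then $\ell^*\le Cr^4/n$.

Let $N_s$ count the robots in $\mathcal O_{3r}$. Replacing all other robots by one robot at the center cannot increase the cost. Thus (1) gives $\ell\ge cr^4/(N_s+1)$. It suffices to prove $\mathbb EN_s\le Cr^2n$, then apply Markov's inequality and fix $r$ small.

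Suppose $\theta>0$. In $\Omega$, the initial distance satisfies $\mathbb P(d_{\mathbf x}(q)>u)\le e^{-cu^2}$. So the initial expected energy, which equals the initial free energy, is at most $Cn$. By (F1),
$$4\theta^2\int_0^\infty\mathcal I(\sqrt{f_s})\,ds\le Cn.$$
Let $h:\mathcal D\to[0,1]$ be $1/r$-Lipschitz, equal to one on $\mathcal O_{3r}$ and zero outside $\mathcal O_{4r}$. The function $\Xi(\mathbf x)=\sum_ih(x_i/\sqrt n)$ on $\Omega^n$ has gradient norm at most $1/r$. By (F1) and Cauchy–Schwarz,
$$\mathbb EN_s\le\mathbb E\,\Xi(\mathbf x(s))\le16\pi r^2n+\frac Cr\sqrt{sn}.$$
This is at most $Cr^2n$ for $s\le r^6n$.

Suppose $\theta=0$. A robot in $\mathcal O_r$ stays there, since every centroid lies there. If there is such a robot, those outside $\mathcal O_{3r}$ have cells of zero mass and never move. Hence $\mathbb EN_s\le9\pi r^2n+ne^{-\pi r^2n}$, which is at most $Cr^2n$ for large $n$. ∎

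A uniform start has expected cost $O(1/n)$. So the time $O(n\log^2n)$ in Theorem III.1 is optimal for this law up to the factor $\log^2n$.

Several restrictions remain. The results concern point robots in the plane following the continuous-time gradient law (2). The hyper-parameters are known, and measurements are fused centrally, as in the analysis of [1]. The dependence on the accuracy is very large and is not a guide to tuning. The regret also decays much more slowly than it does with an exact oracle. Exact planar $k$-means is NP-hard [26], but we do not claim that our rate in time is optimal.
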